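# Absorbing Walls Put a Floor under Parameter Space Compression in Lattice Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machta, Chachra, Transtrum and Sethna found that the Fisher information eigenvalues of a lattice hopping model form a ladder, losing one power of the observation time $t$ for each further moment of the hopping kernel. We prove that a wall cuts this ladder off. Take any positive, drift-free kernel on a cube of hops, in any smooth absorbing container of size proportional to $\sqrt t$. Then all eigenvalues below those of the diffusion tensor lie within a factor $O(\sqrt t)$ of one another. For generic kernels in two or more dimensions they have exactly the same order, $1/t$ relative to diffusion. This order is attained by finitely many macroscopic particle counters in any interior window. The same holds for the uniform kernel under symmetric perturbations. We prove a corresponding collapse for critical Gaussian lattice fields with generic positive couplings and a Dirichlet wall, again in dimension at least two.

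---

Effective theories work because large-scale measurements forget microscopic detail. How quickly that detail is forgotten decides what an experiment can reveal. If each additional parameter costs another power of the ratio of scales, most of a microscopic model is out of reach. If all cost the same power, they become visible together.

Machta, Chachra, Transtrum and Sethna [1] found the first behavior in translation-invariant models of diffusion and magnetism. After coarsening, the eigenvalues of the Fisher Information Matrix (FIM) separate according to continuum or renormalization group (RG) exponents. This picture was developed in [2, 3]. In systems biology, carefully chosen families of experiments are known to narrow sloppy spectra, though with important limitations [4, 5]. Here we ask how much of the hierarchy survives a single ordinary experiment, performed in a container.

We use the hopping model of [1] in $d$ dimensions. A particle hops by $\mu\in\{-N,\dots,N\}^d$ with probability $\theta^\mu>0$, where $\sum_\mu\theta^\mu=1$ and $\sum_\mu\theta^\mu\mu=0$. Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, containing the origin. Put $L=\sqrt t$ and $\Omega_L=L\Omega\cap\mathbb Z^d$. Particles start at the origin and are removed when they land outside $\Omega_L$. Thus $\rho_{s+1}=\theta*\rho_s$ on $\Omega_L$, and $\rho_s=0$ elsewhere. As in [1], the FIM in a parameter direction $h=(h^\mu)$ is

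$$g(h,h)=\sum_x\big(\partial_h\rho_t(x)\big)^2. \tag{1}$$

Without a wall, the eigenvalues belonging to moments of degree $m$ satisfy

$$\lambda\asymp t^{2-d/2-m},\qquad m=0,1,\dots,2dN. \tag{2}$$

Here and below, estimates hold for all large $t$. Their constants may depend on the kernel, the container and the chosen observables.

Let $H_m$ be the space of perturbations whose moments of degree less than $m$ vanish. Decompose $h=h_0+h_1+h_2+h_3$ orthogonally, with $h_m\in H_m\cap H_{m+1}^\perp$ for $m\le2$ and $h_3\in H_3$. The first three components control particle creation, drift and diffusion. The last contains everything that the diffusion equation omits.

**Theorem 1.** *For every $d\ge1$ and every $\theta,\Omega$ as above, the largest $(d+1)(d+2)/2$ eigenvalues of (1) have the orders (2) with $m=0,1,2$, with multiplicities $1$, $d$ and $d(d+1)/2$. Every other eigenvalue satisfies*

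$$c\,t^{-3/2-d/2}\le\lambda\le C\,t^{-1-d/2}. \tag{3}$$

The lower bound in (3) uses sites next to the wall. In two or more dimensions, more information can be read from deep inside the container. Call $\theta$ *irreducible* if

$$Q(z)=1-\sum_\mu\theta^\mu z^\mu$$

is irreducible in $\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. Call a kernel or perturbation *symmetric* if it is invariant under $\mu\mapsto-\mu$.

**Theorem 2.** *Let $d\ge2$ and let $\theta$ be irreducible. If $\theta$ is not symmetric, allow all perturbations $h$. If $\theta$ is symmetric, allow all symmetric $h$. Then*

$$g(h,h)\asymp\sum_{m=0}^3t^{2-d/2-m}|h_m|^2. \tag{4}$$

*Moreover, every nonempty open set $B\subset\Omega$ contains finitely many cubes $B_i$, independent of $t$, whose occupation probabilities $P_i=\sum_{x\in LB_i}\rho_t(x)$ satisfy*

$$\sum_i(\partial_hP_i)^2\asymp\sum_{m=0}^3t^{2-m}|h_m|^2. \tag{5}$$

*The uniform kernel is irreducible. So is every kernel outside a proper algebraic subset, both in the drift-free family and in the symmetric family.*

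The wall therefore replaces $m$ in (2) by $\min(m,3)$. For $d=2$ and $N=3$, there are 43 eigenvalues below the diffusion tensor. In free space they range from $t^{-2}$ to $t^{-11}$. In a disk, for a generic kernel, all 43 have order $t^{-2}$.

The lower bound also holds with counting noise. For number-conserving $h$, the event that a particle is in $LB_i$ carries Fisher information at least $(\partial_hP_i)^2$. By (5), each particle carries information at least $c|h|^2/t$ in every allowed number-conserving direction.

The mechanism is the extrapolation length. Seen from the interior, the density vanishes on a surface displaced from the wall by a microscopic distance. This changes the interior density by a relative amount $1/L$, and the displacement depends on the outward normal $\nu$. For $h\in H_3$, let $q$ be the decaying solution of $q-\theta*q=h$, and let $q_e$ be its even part. The response of the displacement to $h$ is

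$$\beta_h(\nu)=-\frac12\sum_xq_e(x)\,|\nu\cdot x|-\frac{\sum_\mu h^\mu(\nu\cdot\mu)^3}{6\sum_\mu\theta^\mu(\nu\cdot\mu)^2}. \tag{6}$$

A closed smooth wall presents every normal direction, so it measures a whole function on the sphere. The central step of the proof is that, under the hypotheses of Theorem 2, this function determines $h$.

Extrapolation lengths are classical [6, 7]. First-order boundary corrections were proved for Euler schemes in [8] and for a rotation-invariant walk in [9], and were conjectured for lattice walks in [10]. The direction-dependent constant also appears in the mean convex hull of a planar walk [11]. These works compute a correction from a given kernel. Our contribution is the converse statement and its consequence for the full Fisher spectrum.

The same mechanism operates at a critical point. For symmetric $\theta$, consider the massless Gaussian field with energy

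$$\frac14\sum_{x,\mu}\theta^\mu(\phi_x-\phi_{x+\mu})^2,\qquad \phi=0\text{ outside }\Omega_L.$$

Its parameter directions are the symmetric $h$ with $\sum h^\mu=0$, so $h=h_2+h_3$. Let $f_1,f_2,\ldots\in C_c^\infty(\Omega)$ be linearly independent with dense span in $L^2(\Omega)$, and let $f_1\ge0$. We observe the block fields $Y_i=L^{-1-d/2}\sum_xf_i(x/L)\phi_x$.

**Theorem 3.** *Let $d\ge2$ and let $\theta$ be symmetric and irreducible. For every sufficiently large fixed $k$, the FIM of $(Y_1,\dots,Y_k)$ satisfies*

$$g(h,h)\asymp|h_2|^2+L^{-2}|h_3|^2. \tag{7}$$

The bulk scaling rule of [1, 2] would assign the orders $L^{-4},L^{-8},\dots$ to the irrelevant couplings of this model. With a wall they all have order $L^{-2}$. Irrelevant surface operators of RG exponent $-1$ are well known [12]. Theorem 3 shows that, through their dependence on orientation, they carry every irrelevant coupling of the family.

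These results do not contradict [1], whose models have no walls. They show how far its conclusion extends in these models. The gap below the effective theory survives confinement, while the long ladder beneath it does not.

Our estimates concern dependence on the ratio of scales, and their constants may be very unequal. For odd perturbations of a symmetric kernel we prove only Theorem 1. We do not treat reflecting walls or the Ising model.

# Supplementary Information

## I. Introduction

Section II collects estimates for the free walk. Section III finds the continuum limit of the parameter derivatives. Section IV computes their values at the wall, and Section V shows that those values determine the perturbation. Section VI proves Theorems 1 and 2. Section VII proves Theorem 3.

We use the following notation.

- $D=\sum\theta^\mu\mu\mu^{\mathsf T}$ and $\mathcal L=\frac12\sum D_{ij}\partial_i\partial_j$.
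- $\Gamma(\tau,y)$ is the heat kernel of $\mathcal L$ from the origin, and $u(\tau,y)$ is its Dirichlet counterpart in $\Omega$.
- $F^L_s(x)=F(s/L^2,x/L)$ for a continuum function $F$.
- $\hat f(k)=\sum_xf(x)e^{ik\cdot x}$ for a lattice function $f$.
- $\delta(x)=1+\operatorname{dist}(x,L\partial\Omega)$.
- The *rim* consists of the sites outside $\Omega_L$ within one hop of it.
- A lattice function is *caloric* where $f_{s+1}=\theta*f_s$.
- $S_j$ is the walk that steps by $-\mu$ with probability $\theta^\mu$, and $T$ is its exit time from $\Omega_L$.

We use standard facts about the heat and Poisson equations: smoothness up to a smooth boundary for smooth compatible data, Hopf's lemma, and spatial analyticity of solutions of the heat equation [13]. Functions smooth on $\overline\Omega$ are extended smoothly to $\mathbb R^d$ with compact spatial support.

## II. Moments and the Fisher metric

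### A. The metric in free space

Let $p_s=\theta^{*s}$. Since $\partial_hp_s=s\,h*p_{s-1}$, the free metric is

$$t^2(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\hat h|^2\,|\hat\theta|^{2t-2}\,dk.$$

A nonzero element of $H_m\cap H_{m+1}^\perp$ has a Fourier transform whose leading term is a homogeneous polynomial of degree $m$. Rescale $k$ by $\sqrt t$ and normalize each such space by the corresponding power of $t$. The metric then converges to the Gram matrix of linearly independent polynomials against a Gaussian weight. This proves (2), which is the calculation of [1] in general dimension.

We also need the lattice Edgeworth expansion [14, Theorem 22.1]. There are polynomials $\Pi_0=1,\Pi_1,\dots$ such that, for every $k\ge2$ and with $y=x/\sqrt s$,

$$\sup_x\,(1+|y|^k)\Big|p_s(x)-\Gamma(s,x)\sum_{j=0}^{k-2}s^{-j/2}\Pi_j(y)\Big|=o\big(s^{-(d+k-2)/2}\big).$$

For $h\in H_m$, with $m$ understood, put

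$$M_h=\frac{(-1)^m}{m!}\sum_\mu h^\mu(\mu\cdot\nabla)^m.$$

Taking $k$ large and applying Taylor's formula gives $h*p_s=M_h\Gamma(s,\cdot)+O((\sqrt s+|x|)^{-d-m-1})$. Consequently, where $0\le s\le t$ and $\sqrt s+|x|\ge cL$,

$$L^{d+m}\,h*p=(M_h\Gamma)^L+O(L^{-1}),\qquad L^{d+m-2}\,\partial_hp=(\tau M_h\Gamma)^L+O(L^{-1}). \tag{8}$$

### B. Two estimates for hopping

The first estimate uses Ornstein's coupling. Related difference estimates appear in [15].

**Lemma 1.** *Let $h\in H_m$ and let $\ell$ be large. Suppose $f$ is caloric with $|f|\le1$ on the cylinder $|x'-x|\le\ell$, $s-\ell^2\le s'\le s$. Then $|h*f_s(x)|\le C\ell^{-m}$.*

*Proof.* Start two walks at sites differing by $e_i$, and put $\epsilon=\min(\theta^0,\theta^{-e_i})$. Give them the steps $(0,e_i)$ and $(e_i,0)$ with probability $\epsilon$ each, and identical steps otherwise. Their separation is $X_je_i$, where $X$ is a lazy symmetric walk started at 1.

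Let $k=\lfloor\ell/4\rfloor$. Stop when $X_j\in\{0,k\}$, or $|S_j-x|\ge k$, or $j=k^2$. With $c=2\epsilon/(1+\operatorname{tr}D)\le1$, the process

$$X_j(2k-X_j)+c\big(|S_j-x|^2+j\big)$$

is a nonnegative martingale up to that time. It starts at $2k-1$, and it ends at $ck^2$ or more if the walks have not met. They therefore fail to meet with probability $O(1/\ell)$.

Optional stopping shows that first differences of $f$ are $O(1/\ell)$. Differences are again caloric, so we can iterate on smaller cylinders. Finally, every $h\in H_m$ is a combination of translates of $m$-th differences. ∎

**Lemma 2.** *Uniformly in $x\in\Omega_L$,*

$$E_xT\le CL^2,\qquad E_x\sum_{j<T}\delta(S_j)^{-5/2}\le C.$$

*Consequently, let $f_s$ be bounded and defined for all integers $s\le t$. If $|f|\le\eta$ on the rim and $|f_{s+1}-\theta*f_s|\le\eta(L^{-2}+\delta^{-5/2})$ in $\Omega_L$, then $|f|\le C\eta$ in $\Omega_L$.*

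*Proof.* The first bound follows from the martingale $|S_j|^2-j\operatorname{tr}D$.

Let $\sigma$ be smooth, positive in $\Omega$, and equal to the signed distance near $\partial\Omega$. Put $b(x)=L\sigma(x/L)+b_0$, with $b_0$ a large constant. Taylor's formula gives, in $\Omega_L$,

$$\theta*b^{-1/2}-b^{-1/2}=\tfrac38\,b^{-5/2}\big[\nabla\sigma\cdot D\nabla\sigma+O(b/L)+O(1/b_0)\big]\ge c\,\delta^{-5/2}-CL^{-5/2}.$$

Since $0<b^{-1/2}\le1$ on $\Omega_L$ and its rim, optional stopping gives the second bound.

For the last assertion, stop $f_{s-j}(S_j)$ at time $T$ and sum the source terms along the path. ∎

## III. A continuum limit: diffusion in a container

Define the rescaled Jacobian

$$J_Lh=\sum_{m=0}^3L^{d+m-2}\,\partial_{h_m}\rho_t.$$

**Proposition 3.**

(a) *$\sup_x|J_Lh(x)|\le C|h|$.*

(b) *If $h_3=0$, then $J_Lh(x)-w_h(x/L)\to0$ uniformly on $\Omega_L$. The function $w_h$ is continuous on $\overline\Omega$ and zero on $\partial\Omega$. It vanishes identically only if $h=0$.*

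(c) *For every $h$, every sequence $L\to\infty$ has a subsequence along which $J_Lh(\lfloor Ly\rfloor)$ converges locally uniformly on $\Omega$ to a real-analytic function.*

### A. Bounds on the derivatives

Put $r=L^d(p-\rho)$ and $U=\Gamma-u$, both extended by zero to negative times. Then $r$ is caloric in $\Omega_L$ and equals $L^dp$ outside. The function $U$ is smooth on $\mathbb R\times\overline\Omega$, because its boundary values vanish to infinite order at $\tau=0$.

We claim that, for $h\in H_m$ with $m\le3$, uniformly on $\Omega_L$ for $s\le t$,

$$h*r=L^{-m}(M_hU)^L+O(L^{-1}\delta^{-m}). \tag{9}$$

On the whole lattice, define the truncation error

$$F_s=U^L_{s+1}-\theta*U^L_s-L^{-2}\big((\partial_\tau-\mathcal L)U\big)^L_s.$$

Taylor's formula gives $F=O(L^{-3})$ and $h*F=O(L^{-3-m})$. Hence

$$e'_s=\sum_{0\le j<s}\theta^{*j}*F_{s-1-j}$$

satisfies $e'=O(L^{-1})$ and $h*e'=O(L^{-1-m})$.

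The function $e=r-U^L+e'$ is caloric in $\Omega_L$. It is $O(L^{-1})$ on the rim, by (8) and because $U=\Gamma$ on $\partial\Omega$. Lemma 2 gives $e=O(L^{-1})$, and Lemma 1 then gives $h*e=O(L^{-1}\delta^{-m})$. Since $\delta\le CL$, this proves (9).

Differentiating the recursion for $r$ gives

$$\partial_hr_{s+1}=\theta*\partial_hr_s+h*r_s\ \text{ in }\Omega_L,\qquad\partial_hr=L^d\partial_hp\ \text{ outside}. \tag{10}$$

For $m=3$, the function $L\,\partial_hr$ has source $O(L^{-2}+\delta^{-3})$ and bounded rim values. It is bounded by Lemma 2.

For $m\le2$, let $Z$ be the smooth solution of

$$(\partial_\tau-\mathcal L)Z=M_hU,\qquad Z=\tau M_h\Gamma\text{ on }\partial\Omega,\qquad Z=0\text{ for }\tau\le0.$$

The difference $L^{m-2}\partial_hr-Z^L$ is $O(L^{-1})$ on the rim. Its source is $O(L^{m-3}\delta^{-m})$, which is $O(L^{-1/2}\delta^{-5/2})$. By Lemma 2 the difference is $O(L^{-1/2})$.

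Together with (8), these bounds prove (a). They also prove the convergence in (b), with $w_h=w(1,\cdot)$ and $w=\tau M_h\Gamma-Z$, summed over the components of $h$.

### B. The continuum parameters remain identifiable

Let $h_3=0$ and $M=M_{h_0}+M_{h_1}+M_{h_2}$. The function $w$ solves $(\partial_\tau-\mathcal L)w=Mu$ and vanishes on $\partial\Omega$. It tends to zero as a distribution when $\tau\downarrow0$.

Suppose $w(1,\cdot)=0$. Then $v=w-(\tau-1)Mu$ solves the heat equation and vanishes at $\tau=1$. All its time derivatives therefore vanish there, on $\overline\Omega$.

On $\partial\Omega$ we have $v=-(\tau-1)Mu$, which is analytic in $\tau>0$ by the eigenfunction expansion of $u$. So $v$ vanishes on $\partial\Omega$ for all $\tau>0$. Each Dirichlet eigenfunction coefficient of $v$ is then a multiple of an exponential and vanishes at $\tau=1$. Hence $v\equiv0$.

Letting $\tau\downarrow0$ shows that $M$ annihilates the point mass at the origin. Thus $M=0$ and $h=0$, which completes (b).

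### C. Limits are analytic

For $h\in H_m$, equation (10) shows that

$$f_s=L^{m-2}\big(\partial_hr_s-s\,h*r_{s-1}\big)$$

is caloric at sites more than one hop from the exterior. By Section III A it is bounded when $x/L$ lies in a compact subset of $\Omega$. Lemma 1 bounds all its rescaled spatial differences there, and the recursion bounds its time differences.

A subsequence therefore converges locally uniformly to a solution $f$ of the heat equation on $(-\infty,1]\times\Omega$. By (8) and (9), $L^{d+m-2}\partial_h\rho_t$ converges to $M_hu(1,\cdot)-f(1,\cdot)$, which is analytic. This proves (c). ∎

## IV. Measuring the metric at the wall

Throughout this section $h\in H_3$.

### A. The response kernel

**Lemma 4.** *Let $F$ be $2\pi$-periodic and smooth off $2\pi\mathbb Z^d$. Suppose that near the origin it is smooth in polar coordinates, up to radius zero. Write $F_0,F_1,\dots$ for the homogeneous terms of its radial Taylor expansion. If $F_j$ is a polynomial for every $j<m$, then the Fourier coefficients of $F$ are*

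$$\gamma(x)+O(|x|^{-d-m-1}).$$

*Here $\gamma$ is continuous off the origin and homogeneous of degree $-d-m$. It vanishes identically only if $F_m$ is a polynomial.*

*Proof.* Insert a smooth cutoff at the origin. The part away from the origin and the polynomial terms have rapidly decreasing transforms.

The remainder after $F_m$ has derivatives $O(|k|^{m+1-|\alpha|})$. Split it into dyadic shells, and integrate by parts on those with $|k|>1/|x|$. This gives the stated error.

The transform of $F_m$ is homogeneous of degree $-d-m$ and smooth off the origin [16, §7.1]. The cutoff changes it by a function that decreases rapidly at infinity. It is supported at the origin only if $F_m$ is a polynomial. ∎

Define $q$ by $\hat q=\hat h/(1-\hat\theta)$. The denominator vanishes only on $2\pi\mathbb Z^d$, and its leading term is $\frac12k\cdot Dk$. So Lemma 4 applies. The degree-zero term of $\hat q$ vanishes and the degree-one term is odd. Therefore

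$$q=O(|x|^{-d-1}),\qquad q_e=O(|x|^{-d-2}).$$

In particular, (6) converges absolutely and is continuous in $\nu$.

### B. A flat wall

Fix a unit vector $\nu$. On functions of the depth $a$ below a wall with outward normal $\nu$, a lattice kernel $k$ acts by

$$(k*F)(a)=\sum_xk(x)F(a+\nu\cdot x).$$

Let $I$ be either $(0,\infty)$ or $[0,\infty)$. Run the walk with steps $\nu\cdot\mu$ from $a$ until it is outside $I$. Let $V(a)$ be $a$ minus its expected final position. Then $V=0$ off $I$, while on $I$ we have $V=\theta*V$ and $0\le V(a)-a\le N\sqrt d$.

The following formula is a linearized Wiener–Hopf factorization.

**Lemma 5.** *The function*

$$W(a)=\sum_{\nu\cdot x<0}q(x)\,[V(a+\nu\cdot x)-V(a)] \tag{11}$$

*is bounded, vanishes off $I$, and solves $W=\theta*W+h*V$ on $I$. It tends to $\beta_h(\nu)$ as $a\to\infty$.*

*Proof.* The sum converges absolutely, is locally bounded, and vanishes off $I$. The function $Y=V-\theta*V$ is bounded, has bounded support, and vanishes on $I$. For $a\in I$ we have $Y(a+\nu\cdot x)=0$ whenever $\nu\cdot x\ge0$. Hence $W-\theta*W=q*Y$ on $I$.

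For each real $b$, the increment $V(\cdot+b)-V$ is bounded. Fubini's theorem and $q-\theta*q=h$ then show that $q*Y-h*V$ has period $b$. It is thus constant. It tends to zero at $-\infty$, so $q*Y=h*V$. This proves the equation.

Next, $V-\max(a,0)$ is bounded, and it is harmonic at large depth. By Lemma 1 its increments over any fixed $\nu\cdot x$ tend to zero as $a\to\infty$. Dominated convergence gives

$$W(a)=-\frac12\sum_xq_e(x)\min(|\nu\cdot x|,a)+\frac12\sum_xq(x)\operatorname{sgn}(\nu\cdot x)\min(|\nu\cdot x|,a)+o(1).$$

The first term tends to the first term of (6). For the second, use

$$\operatorname{sgn}(b)\min(|b|,a)=\frac2\pi\int_0^\infty\frac{\sin kb\,\sin ka}{k^2}\,dk.$$

For fixed $a$, the integral of the absolute value grows only logarithmically in $|b|$, so we may interchange sum and integral. The second term becomes

$$\frac1\pi\int_0^\infty\frac{\operatorname{Im}\hat q(k\nu)}k\,\frac{\sin ka}k\,dk.$$

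The function $\hat q(k\nu)$ is bounded, and it is smooth and zero at $k=0$. By Dirichlet's integral and the Riemann–Lebesgue lemma, the limit is

$$\frac12\lim_{k\to0}\frac{\operatorname{Im}\hat q(k\nu)}k=-\frac{\sum h^\mu(\nu\cdot\mu)^3}{6\,\nu\cdot D\nu}.$$

This is the second term of (6). Boundedness of $W$ follows. ∎

### C. A curved wall

Call $\nu$ *irrational* if $\nu\cdot x\ne0$ for every nonzero $x\in\mathbb Z^d$. Such directions are dense in the unit sphere. Every unit vector $\nu$ is an outward normal of $\Omega$, as one sees by maximizing $\nu\cdot y$ over $\overline\Omega$. We now reduce to half-space problems, as is customary for boundary layers in homogenization [17].

**Lemma 6.** *Let $y_0\in\partial\Omega$ have irrational outward normal $\nu$. Let $R$ and $\dot R$ vanish outside $\Omega_L$. For $x\in\Omega_L$, $s\le t$ and $(s/L^2,x/L)$ near $(1,y_0)$, assume*

$$\begin{gathered}R_{s+1}=\theta*R_s,\qquad\dot R_{s+1}=\theta*\dot R_s+h*R_s,\\ R=Lu^L+O(1),\qquad\dot R=O(1),\qquad h*R=O(L^{-2}+\delta^{-3}),\end{gathered} \tag{12}$$

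*where $u$ is smooth and vanishes on $\partial\Omega$. Put $\kappa=-\partial_\nu u(1,y_0)$.*

(i) *Suppose $(s_L/L^2,x_L/L)\to(1,y_0)$, with $s_L\le t$, $x_L\in\Omega_L$ and $\delta(x_L)$ bounded. Along a subsequence, $\delta(x_L)-1$ tends to some $a$ and, for one of the two choices of $I$,*

$$\dot R_{s_L}(x_L+x)\to\kappa W(a-\nu\cdot x)\quad\text{for every }x\in\mathbb Z^d.$$

(ii) *As $y\to y_0$ within $\Omega$,*

$$\limsup_{L\to\infty}\big|\dot R_t(\lfloor Ly\rfloor)-\kappa\beta_h(\nu)\big|\to0.$$

*Proof.* (i) Along a subsequence, the signed distance of $x_L+x$ from the wall tends to $a-\nu\cdot x$. This vanishes for at most one lattice point. After a further extraction, $\Omega_L-x_L$ therefore converges pointwise to $\{x:a-\nu\cdot x\in I\}$ for one choice of $I$.

By a diagonal argument, the translates of $R$ and $\dot R$ also converge, at all sites and all times $s_L+j$ with $j\le0$. The limit of $R$ differs from $\kappa V(a-\nu\cdot x)$ by a bounded function that is caloric in the half-space and zero outside it. The walk leaves the half-space almost surely, so this difference is zero. The same argument and Lemma 5 identify the limit of $\dot R$ as $\kappa W(a-\nu\cdot x)$.

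(ii) Fix $\eta>0$. Choose $\ell\ge2$ so that $\ell^{-1/2}<\eta$, and so that $|\kappa|\,|W(a)-\beta_h(\nu)|<\eta$ for $a\ge\ell-1$ and both choices of $I$. Consider the layer $\ell\le\delta\le\ell+N\sqrt d$ in $\Omega_L$, which the walk cannot jump over.

By (i), there is $\epsilon\in(0,\eta)$ such that, for large $L$, $|\dot R-\kappa\beta_h(\nu)|\le2\eta$ on the part of the layer inside the cylinder

$$|x/L-y_0|\le\epsilon,\qquad t-\epsilon L^2\le s\le t.$$

Otherwise a sequence of exceptions would contradict (i).

Start the walk at $\lfloor Ly\rfloor$, with time running backward from $t$. Stop it when it reaches the layer or leaves the cylinder. By (12) and Lemma 2, the expected accumulated source is at most $C(\epsilon+\ell^{-1/2})\le2C\eta$.

By Donsker's theorem and the smoothness of the wall, the upper limit in $L$ of the probability of leaving the cylinder first tends to zero as $y\to y_0$. Since $\dot R$ is bounded, optional stopping gives an error of at most $C'\eta$ for $y$ near $y_0$, with $C'$ independent of $\eta$. ∎

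By (8), (9) and the bound following (10), hypotheses (12) hold for

$$R=L^{d+1}\rho,\qquad\dot R=L^{d+1}\partial_h\rho.$$

In this case $\dot R_t=J_Lh$, and $\kappa>0$ by Hopf's lemma.

## V. Recovering the parameters from wall orientations

### A. Injectivity

**Proposition 7.** *Under the hypotheses of Theorem 2, if an allowed $h\in H_3$ has $\beta_h\equiv0$, then $h=0$.*

*Proof.* **Step 1: sums along lattice rays vanish.** The two terms of (6) have opposite parity in $\nu$. Hence $\sum_xq_e(x)|\nu\cdot x|=0$ on the sphere, and by homogeneity on all of $\mathbb R^d$.

Fix a primitive lattice vector $v$. Choose $\nu_0\perp v$ orthogonal to no lattice vector other than the multiples of $v$. Since $\sum|x||q_e(x)|<\infty$, the one-sided derivatives at $\nu_0$ along $v$ can be taken term by term. Their difference is $4|v|^2\sum_{j\ge1}j\,q_e(jv)$. Thus

$$\sum_{j\ge1}j\,q_e(jv)=0\quad\text{for every primitive }v. \tag{13}$$

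**Step 2: $q_e$ has no power-law tail.** Suppose some homogeneous term of $\hat q_e$ is not a polynomial, and let $m\ge2$ be the least such degree. Lemma 4 and (13) give

$$0=\zeta(d+m-1)\,\gamma(v/|v|)+O(|v|^{-1}),\qquad\gamma\not\equiv0,$$

where $\zeta(d+m-1)>0$ is a value of the Riemann zeta function. Because $d\ge2$, every direction is a limit of directions of primitive vectors whose lengths tend to infinity. This forces $\gamma\equiv0$, a contradiction. So $\hat q_e$ has a formal power series expansion at the origin.

**Step 3: $Q$ divides the perturbation.** Write $P(z)=\sum h^\mu z^\mu$, and let a tilde denote the substitution $z_i\mapsto z_i^{-1}$. With $z=e^{ik}$,

$$2\hat q_e=\frac{P\tilde Q+\tilde PQ}{Q\tilde Q}.$$

Let $\mathfrak m$ be the ideal of Laurent polynomials vanishing at $\mathbf 1=(1,\dots,1)$. By Step 2, the numerator lies in $(Q\tilde Q)+\mathfrak m^j$ for every $j$.

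Krull's intersection theorem [18, Theorem 10.17] says that, in a finitely generated module $E$ over a Noetherian ring, each element of $\bigcap_j\mathfrak m^jE$ is annihilated by an element of $1+\mathfrak m$. Apply it to the Laurent ring modulo $Q\tilde Q$. We obtain a Laurent polynomial $A$ with $A(\mathbf1)=1$ and

$$Q\tilde Q\ \big|\ A\,(P\tilde Q+\tilde PQ).$$

Now $Q$ is prime and $Q(\mathbf1)=0$, so $Q\nmid A$. There are two cases.

- If $\theta$ and $h$ are symmetric, then $Q^2\mid2APQ$. Hence $Q\mid P$.
- If $\theta$ is not symmetric, then $Q$ and $\tilde Q$ are distinct polynomials with the same support and the same nonzero constant term. They are therefore not associates. From $Q\mid AP\tilde Q$ we again get $Q\mid P$.

**Step 4: the quotient is zero.** In each variable, the exponents of $Q$ run from $-N$ to $N$, and those of $P$ lie in the same range. So $P=cQ$ for a constant $c$. The second moments of $h$ are then $-cD$. They vanish, so $c=0$. ∎

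### B. Irreducible kernels

**Lemma 8.** *For $d\ge2$, the uniform kernel is irreducible.*

*Proof.* Here $Q=1-\prod_if(z_i)$, with $f(z)=(2N+1)^{-1}\sum_{|j|\le N}z^j$.

The function $f$ has at most $2N$ critical points in $\mathbb C\setminus\{0\}$. It is real on the unit circle and has $2N$ zeros there. By Rolle's theorem all its critical points lie on the circle, where $|f|<1$ except at $z=1$.

For $d=2$, consider the curve $Q=0$ in $\mathbb P^1\times\mathbb P^1$, of bidegree $(2N,2N)$. It meets each line $z_i=0,\infty$ in $2N$ distinct points, and so is smooth there. Any other singular point satisfies $f'(z_1)=f'(z_2)=0$ and $f(z_1)f(z_2)=1$. The only such point is $(1,1)$, and it is an ordinary node.

Suppose the curve splits into parts of bidegrees $(a,b)$ and $(2N-a,2N-b)$. Their intersection number is $a(2N-b)+b(2N-a)$, which is positive and even. But they can meet only at the node, which contributes at most one. So the curve is irreducible.

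For $d>2$, set $z_3=\dots=z_d=1$. This preserves the degrees in $z_1$ and $z_2$. In any factorization of $Q$, one factor must therefore be independent of $z_1$ and $z_2$, up to a monomial. That factor divides each coefficient of $Q$ in these two variables. The coefficients include $-cF$ and $1-cF$, where $F=\prod_{i\ge3}f(z_i)$ and $c=(2N+1)^{-2}$. So the factor is a unit. ∎

The reducible forms of multidegree $(2N,\dots,2N)$ form an algebraic set, being a finite union of images of products of projective spaces. The uniform kernel lies outside this set and belongs to both families in Theorem 2. This proves the last assertion of that theorem.

## VI. Eigenvalue spectrum after confinement

By the definition of $J_L$,

$$\partial_h\rho_t=L^{-d}\,J_L\Big(\sum_{m=0}^3L^{2-m}h_m\Big). \tag{14}$$

Proposition 3(a) gives the upper bounds in (4) and (5), for every kernel. Proposition 3(b) gives the matching lower bound in (4) on the subspace $h_3=0$. By the min–max principle, this proves all of Theorem 1 except the lower bound in (3).

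### A. Counters in an interior window

Enumerate the closed cubes $B_1,B_2,\dots$ with rational corners contained in $B$. We claim that there are $k$ and $c>0$ such that, for all large $L$ and all allowed $h$,

$$\max_{i\le k}\Big|L^{-d}\sum_{x\in LB_i}J_Lh(x)\Big|\ge c|h|. \tag{15}$$

If not, there are $L_j\to\infty$ and unit vectors $h^{(j)}$ for which the first $j$ of these quantities are at most $1/j$. Pass to a subsequence with $h^{(j)}\to h$. By Proposition 3(a) and (c), we may assume that $J_{L_j}h$ converges to an analytic function $w$ with zero integral over every $B_i$. Then $w$ vanishes on $B$, and so on the connected set $\Omega$.

If $h_3=0$, this contradicts Proposition 3(b).

If $h_3\ne0$, Proposition 7 and continuity give an irrational $\nu$ with $\beta_{h_3}(\nu)\ne0$. Choose $y_0\in\partial\Omega$ with this normal. The contribution of $h_0+h_1+h_2$ to $w$ vanishes at $y_0$. Lemma 6(ii) then gives

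$$w(y)\to\kappa\beta_{h_3}(\nu)\ne0\quad\text{as }y\to y_0,$$

which is again a contradiction.

This proves (15). With (14) it gives (5), and the Cauchy–Schwarz inequality gives (4). Theorem 2 is proved. ∎

### B. A floor for every kernel

We now drop the hypotheses of Theorem 2 and claim that

$$\sum_x(J_Lh(x))^2\ge cL^{d-1}|h|^2. \tag{16}$$

By (14), this gives $g(h,h)\ge cL^{-d-3}|h|^2$, which is the lower bound in (3).

Suppose instead that the sum is $o(L^{d-1})$ along a sequence of $L$ and of unit vectors converging to $h$. Proposition 3(a) and (b) force $h_3\ne0$.

Let $q$ be the response kernel of $h_3$. It is not supported at the origin, since otherwise $\hat h_3=c(1-\hat\theta)$ and second moments give $c=0$. Choose $x_0\ne0$ with $q(x_0)\ne0$, an irrational $\nu$ with $\nu\cdot x_0<0$, and a point $y_0\in\partial\Omega$ with normal $\nu$.

Every fixed macroscopic neighborhood of $y_0$ contains at least a constant times $L^{d-1}$ sites of $\Omega_L$ with $\delta\le1+2\sqrt d$. By averaging and a diagonal argument, we can choose such sites $x_L$ with

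$$x_L/L\to y_0,\qquad J_Lh(x_L+x)\to0\quad\text{for every }x.$$

The contribution of $h_0+h_1+h_2$ tends to zero at these sites. Lemma 6(i) therefore gives $W(a-\nu\cdot x)=0$ for all $x\in\mathbb Z^d$.

This implies $W\equiv0$, as follows. For almost every path, the exit time from $(0,\infty)$ is unchanged by a small enough downward shift of the starting point. The exit time from $[0,\infty)$ is likewise unchanged by a small upward shift. So $V$, and hence $W$, is continuous from one side. For $d\ge2$ the points $a-\nu\cdot x$ are dense, which suffices. For $d=1$, both functions are constant on half-open intervals between consecutive integers, and each such interval contains one of these points.

Take the Laplace transform of (11). Since $\int e^{-\lambda a}V(a)\,da>0$, we obtain

$$\sum_{\nu\cdot x<0}q(x)\big(e^{\lambda\nu\cdot x}-1\big)=0\quad\text{for all }\lambda>0.$$

The numbers $\nu\cdot x$ are distinct and $q$ is summable. Uniqueness of Laplace transforms of finite measures gives $q(x_0)=0$, a contradiction. This proves (16) and Theorem 1. ∎

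## VII. A critical point: the Gaussian model

Let $\psi_j$ vanish outside $\Omega_L$ and solve $\psi_j-\theta*\psi_j=L^{-2}f_j^L$ inside. The observed fields are centered Gaussians with covariance

$$C_{ij}=L^{-d}\sum_xf_i(x/L)\,\psi_j(x).$$

Their FIM is $\frac12\operatorname{tr}\big[(C^{-1}\partial_hC)^2\big]$.

Let $u_j$ solve $-\mathcal Lu_j=f_j$ with zero boundary values. The truncation error

$$F=u_j^L-\theta*u_j^L+L^{-2}(\mathcal Lu_j)^L$$

obeys the same bounds as in Section III A. Lemma 2, applied to time-independent functions, gives $\psi_j-u_j^L=O(L^{-1})$. So $C$ converges to the positive definite matrix $\int f_iu_j$, and

$$g(h,h)\asymp\sum_{i,j\le k}(\partial_hC_{ij})^2. \tag{17}$$

The function $\psi_j-u_j^L+\sum_{0\le i<s}\theta^{*i}*F$ is caloric in $\Omega_L$ for $s\ge0$. It is $O(L^{-1})$ for $s$ up to any fixed multiple of $L^2$. Applying Lemma 1 at $s=\lceil(L\operatorname{diam}\Omega)^2\rceil$ gives the analogue of (9) for $h\in H_m$:

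$$h*\psi_j=L^{-m}(M_hu_j)^L+O(L^{-1}\delta^{-m}).$$

The derivative $\partial_h\psi_j$ vanishes outside $\Omega_L$ and solves $\partial_h\psi_j-\theta*\partial_h\psi_j=h*\psi_j$ inside. Lemma 2 now gives two conclusions.

- $L\,\partial_{h_3}\psi_j$ is bounded.
- $\partial_{h_2}\psi_j$ converges uniformly to the solution $w_j$ of $-\mathcal Lw_j=M_{h_2}u_j$ with zero boundary values.

With (17), these prove the upper bound in (7).

For the lower bound, put $J'_Lh=\partial_{h_2}\psi_1+L\,\partial_{h_3}\psi_1$. We claim that for some $k$ and all large $L$,

$$\max_{i\le k}\Big|L^{-d}\sum_xf_i(x/L)\,J'_Lh(x)\Big|\ge c|h|.$$

If not, the extraction in Section VI A and the density of the span of the $f_i$ give a unit vector $h$ such that $J'_Lh(\lfloor L\,\cdot\rfloor)\to0$ weakly in $L^2(\Omega)$ along a subsequence.

If $h_3=0$, then $w_1=0$. Hence $M_{h_2}u_1=0$ and $M_{h_2}f_1=0$. Taking Fourier transforms of the nonzero, compactly supported $f_1$ gives $M_{h_2}=0$. So $h=0$, a contradiction.

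If $h_3\ne0$, choose an irrational $\nu$ with $\beta_{h_3}(\nu)\ne0$ by Proposition 7, and a point $y_0\in\partial\Omega$ with that normal. The time-independent functions $R=L\psi_1$ and $\dot R=L\,\partial_{h_3}\psi_1$ satisfy (12) with $u=u_1$. Since $f_1\ge0$, Hopf's lemma gives $\kappa>0$. Also $w_1(y_0)=0$. By Lemma 6(ii) and Fatou's lemma, the average of $J'_Lh$ over a small interior ball near $y_0$ stays away from zero. This contradicts weak convergence.

The claim persists when $k$ is increased. With (17), it proves Theorem 3. ∎
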